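# Completing an Injected Automaton with Queries Polynomial in the Missing Information and the Word Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial knowledge of a finite automaton can be written as a nondeterministic automaton and injected into a recurrent network as linear constraints on the weights. We study how much learning this saves when a teacher answers membership and equivalence queries. Let the target be a deterministic completion of the given automaton, let $H$ be the number of bits needed to specify it given the initial weights, and let $\ell$ bound the length of counterexamples. We give a deterministic polynomial-time algorithm that learns the target with a number of queries polynomial in $H$ and $\ell$, independently of the numbers of states and letters. Its hypotheses are first-order recurrent networks of saturated-linear neurons with a threshold output. They grow during learning and never contradict the injected rules. In particular, given an $n$-state automaton over $m$ letters with $k$ wrong transitions at unknown places, the correct language is learned with $\mathrm{poly}(k,\ell,\log mn)$ queries. In contrast, a deterministic learner whose hypotheses are automata of polynomial size can need a number of queries exponential in $H$, even when $\ell=O(H^2)$. Under a standard cryptographic assumption, no polynomial-time learner can obtain such a bound without membership queries, or reduce its dependence on $\ell$ to $\ell^{1-\gamma}$ for a constant $\gamma>0$.

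## I Introduction

The reason for giving prior knowledge to a learning system is that less should then remain to be learned. Frasconi, Gori and Soda [10] gave this idea a precise form for sequences. What is known about a task is written as a nondeterministic finite automaton (NFA), whose nondeterminism marks what is unknown. The NFA is compiled into a recurrent network, a set of linear constraints on its weights, and an initial weight vector. Learning must resolve the nondeterminism without destroying the rules.

They proved the compilation correct for time-warping automata, but did not analyze the learning stage. This leaves the question that motivates the approach. *Can the cost of learning be made to depend on what is unknown, rather than on the size of the whole automaton?*

Suppose that $H$ bits are missing from the description of the target. With unlimited computation, $H$ counterexamples suffice, by majority vote over all completions. The direct implementation takes exponential time. Polynomial-time learners in the tradition of Angluin [2] discover the states of the target one at a time, and their bounds grow at least linearly with the number of states. The difficulty is that states are hidden. A single unknown transition can invalidate every word that the prior knowledge offers for reaching a state.

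We answer the question affirmatively for a teacher who answers membership and equivalence queries, with counterexamples of length at most $\ell$. Our main result, Theorem 3, is a deterministic polynomial-time learner that uses $\mathrm{poly}(H,\ell)$ queries for every NFA and every initial weight vector. Theorem 4 replaces equivalence queries by random examples and extracts an approximately correct deterministic automaton. Up to the degree of the polynomial, the bound is the best possible: $H$ queries can be necessary, and under a cryptographic assumption a polynomial-time learner also needs a nearly linear dependence on $\ell$ (Theorem 6).

The analysis also gives a reason for moving the automaton into a network at all. On some problems that our networks solve with $\mathrm{poly}(H)$ queries, every deterministic learner that proposes automata of polynomial size needs $2^{\Omega(H)}$ queries (Theorem 5).

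Our networks differ from those of [10] in two respects. Their neurons are saturated-linear, and the architecture is enlarged during learning. The exponents in our bounds are large, so the result is an asymptotic one.

Section II reviews earlier work. Sections III and IV define the learning problem and the networks. Section V develops the basic component of the learner, and section VI assembles it. Section VII contains the lower bounds. Section VIII treats wrong rules and time-warping automata, and section IX concludes. Proofs are collected in the Appendix.

## II Related work

The insertion of rules into networks, followed by training, has been studied by Towell and Shavlik [20], Omlin and Giles [17], and Frasconi *et al.* [9], [10]. It has recently been taken up for state-space models [8]. In this line of work, the evidence that inserted rules reduce the cost of learning is experimental.

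Angluin [2] showed that deterministic finite automata (DFA) are learnable from queries in polynomial time, and Rivest and Schapire [18] improved her bound. *Adaptive* automata learning, introduced by Groce, Peled and Yannakakis [12], supplies a reference automaton. The closest work to ours is that of Kruger, Junges and Rot [14], who match the states of the target with those of the reference. They report large savings in experiments. Their proved bound is polynomial in the sizes of both automata and does not decrease when the two are close. Other kinds of knowledge include a known component of a serial composition [1] and string rewriting rules [7]. Weighted automata are learnable at a cost polynomial in their rank [5]. However, changing one transition can produce a difference between target and reference whose rank is of the order of the number of states. We know of no earlier polynomial-time learner for general automata whose query bound is polynomial in the missing information and the word length alone.

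For Boolean functions, bounds of this type are the subject of attribute-efficient learning [6] and of theory revision with queries [11]. Servedio [19] showed that attribute-efficient learning can be computationally harder than ordinary learning.

Several of our tools are standard. We compare prefixes by appending common suffixes as in [2], decompose errors along a counterexample in the spirit of [18], and combine predictors by multiplicative weights [15]. The first lower bound uses the approximate fingerprint method of [3]. The second follows the use of cryptography in [13], [4], [19]. The new ingredients are the procedure of section V, which handles errors at unknown places using queries shared by all guesses of the hidden state, and the way section VI turns its failures into progress.

## III Automata as partial knowledge

Let $\mathcal A=(Q,\Sigma,\Phi,q_0,F)$ be an NFA with $n=|Q|$ and $m=|\Sigma|$. A pair $e=(q,a)\in Q\times\Sigma$ is called a *rule*. Its set of allowed successors $\Phi(e)\subseteq Q$ is assumed nonempty. The *outcome* of a computation is 1 if it ends in $F$, and 0 otherwise.

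**Definition 1 (Feasible weights and completions)** *A weight vector $\pi$ is* feasible *if, for every rule $e$,*

$$\pi_e(r)\ge 0,\qquad \sum_{r\in Q}\pi_e(r)=1,\qquad \pi_e(r)=0\ \text{ for } r\notin\Phi(e). \tag{1}$$

*A* completion *of $\mathcal A$ is a transition function $\delta$ with $\delta(e)\in\Phi(e)$ for all $e$.* ■

The completions correspond to the vertices of the polytope (1). The target is an unknown completion $\delta^*$. We extend transition functions to words, and put $f(x)=1$ if $\delta^*(q_0,x)\in F$ and $f(x)=0$ otherwise.

**Definition 2 (Missing information)** *Given feasible initial weights $\pi$, the* missing information *is*

$$H=\max\Big\{2,\ \sum_{e}\log_2\frac1{\pi_e(\delta^*(e))}\Big\}. \tag{2}$$

*We assume that it is finite.* ■

For uniform weights, the sum is $\sum_e\log_2|\Phi(e)|$. Deterministic rules contribute nothing to it. With no knowledge of the transitions it equals $mn\log_2 n$.

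**Definition 3 (Learning problem)** *The learner receives $\mathcal A$, rational feasible weights $\pi$, and an integer $\ell\ge2$. It is not told $H$. A* membership query *returns $f(x)$ for a word $x$ of any length. An* equivalence query *submits a hypothesis. The teacher returns a word of length at most $\ell$ on which the hypothesis differs from $f$, or declares success if there is none.* ■

Polynomial time means polynomial in $\ell$ and in the description length of $(\mathcal A,\pi)$.

No general bound below $H$ is possible. Let each of $H$ letters lead from $q_0$ to an accepting or a rejecting sink, with equal weights. The teacher can then answer each query while fixing only one of these choices.

## IV Neural network model

### A Blocks of neurons

Let $\sigma(y)=\min\{1,\max\{0,y\}\}$. The input $\chi_a(t)$ is 1 if the $t$-th letter is $a$, and 0 otherwise. A *block* on a finite set $S$ is the first-order network

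$$\zeta_{i,a}(t)=\sigma\big(\xi_i(t-1)+\chi_a(t)-1\big),\qquad \xi_j(t)=\sigma\Big(\sum_{i,a}W_{i,a}(j)\,\zeta_{i,a}(t)\Big), \tag{3}$$

where $i,j\in S$ and $a\in\Sigma$. As in [10], one layer detects pairs of a state and a letter, and another collects the results.

A block is *stochastic* if $\xi(0)$ and every $W_{i,a}$ are probability vectors. These are linear constraints of type (1). For a set $S^+\subseteq S$ of accepting elements, its *score* on a word $x$ is

$$h(x)=\sum_{j\in S^+}\xi_j(|x|).$$

The network is deterministic. Probabilities serve only to describe its activations.

### B Protecting the injected rules

Following the division into a knowledge block and a learning block in [9], we pair a stochastic block with a fixed *guard block*. The guard has $S=Q$, and its initial vector is the indicator of $q_0$. Its weight $W_{q,a}(r)$ is 1 if $r\in\Phi(q,a)$, and 0 otherwise.

Let $g^+$ and $g^-$ be $\sigma$ applied to the sums of the final guard activations over $F$ and over $Q\setminus F$, respectively. The *guarded network* outputs 1 exactly when

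$$h(x)+g^+-g^-\ge \tfrac12 . \tag{4}$$

**Theorem 1** *For every stochastic block and every word $x$:*

1. *$h(x)$ is the acceptance probability of the probabilistic automaton with initial distribution $\xi(0)$, transitions $W$ and accepting set $S^+$;*
2. *the output of the guarded network is the outcome of some computation of $\mathcal A$ on $x$;*
3. *if this output differs from $f(x)$, then $|h(x)-f(x)|\ge 1/2$.*

**Proof** See Appendix. ■

Point 2 is the sense in which learning cannot contradict the injected rules.

## V Following a word up to its first exception

### A Exceptions and anchors

Let $\delta_0(e)$ be a successor of largest weight under $\pi_e$. We call $\delta_0$ the *default* completion. A rule is an *exception* if $\delta^*(e)\ne\delta_0(e)$. Let $k$ be the number of exceptions. Each contributes at least one bit to (2), so $k\le H$.

The *default run* of a word $s=s_1s_2\cdots$ from a state $q$ is the sequence of rules

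$$e_i=\big(\delta_0(q,s_1\cdots s_{i-1}),\,s_i\big),\qquad i=1,\dots,|s|.$$

Started in $q$, the target applies the same rules up to and including the first exception.

The learner keeps a finite set $P$ of words, called *anchors*, which contains the empty word $\epsilon$. An exception $e$ is *covered* if $\delta^*(e)=\delta^*(q_0,p')$ for some $p'\in P$. The behavior of the target after a covered exception can be observed through queries $f(p'v)$. The learner does not know which rules are exceptions, which anchors cover them, or which state an anchor reaches.

### B Trackers

Fix $P$. A *tracker* $(p,q)$ works on the guess that the anchor $p$ leads to the state $q$. It tries to express $f(ps)$ through values $f(p'v)$, where $p'\in P$ and $v$ is a proper suffix of $s$.

The tracker stores a set $T$ of *suspect* rules, initially empty. A suspect $e$ may have a *witness* $u_e$, which is a word whose default run from $q$ ends with $e$. It also has a set $V_e$ of test words, which is empty while there is no witness. Its *candidates* are

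$$C_e=\{p'\in P:\ f(p'v)=f(p\,u_e\,v)\ \text{ for all } v\in V_e\}. \tag{5}$$

The suspect is *open* if $C_e\neq\emptyset$, and *closed* otherwise. A suspect without a witness has $C_e=P$ and is open.

**Definition 4 (Forecast and loss)** *Suppose that the default run of $s$ from $q$ contains an open suspect. Let $e$ be the first one, and let $v$ be the part of $s$ after that position. The* forecast *of the tracker is*

$$\frac1{|C_e|}\sum_{p'\in C_e}f(p'v).$$

*If the run contains no open suspect, the forecast is 1 when $\delta_0(q,s)\in F$, and 0 otherwise. The* loss *$\lambda_{p,q}(s)$ is the absolute difference between the forecast and $f(ps)$.* ■

**Algorithm 1** *Update of the tracker $(p,q)$ on a word $s$.*

1. Scan the default run of $s$ from $q$, from left to right. At each occurrence of a suspect $e$, write $s=uv$, with $u$ ending at this occurrence, and do the following.

   1.1 If $e$ is open, set $u_e\leftarrow u$ in case it has no witness, and add $v$ to $V_e$.

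   1.2 If $f(puv')\ne f(p\,u_e\,v')$ for some $v'\in V_e$, declare a *conflict* on the words $u$ and $u_e$, and go to step 3.

   1.3 If $e$ was open at the beginning of step 1.1, end the update.

2. If the scan is completed and the outcome of the default run differs from $f(ps)$, declare a conflict on $s$.

3. If a conflict was declared, add to $T$ all rules in the default runs from $q$ of the words concerned. Then erase all witnesses and empty all test sets.

Step 1.2 is also performed at closed suspects. A true exception may have been closed by mistake, because its witness passed through an earlier exception. The test exposes such a mistake, and the resulting conflict brings the earlier exception into $T$.

**Theorem 2** *Suppose that $q=\delta^*(q_0,p)$. Update the tracker $(p,q)$ on any sequence of words of length at most $\ell$. Assume that the first exception in the default run of each word from $q$, if there is one, is covered. Then at most $k$ conflicts occur, and the sum of the losses, each measured just before its update, is at most*

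$$k+k(k+1)\,\ell\,(1+\ln|P|). \tag{6}$$

**Proof** See Appendix. ■

Every query made by the tracker has the form $f(p'v)$ or $f(puv)$, where $u$ is a prefix and $v$ is a suffix of words it has received. This family of queries does not depend on $q$. We can therefore run trackers for all guesses of $q$ on one small table of answers.

## VI Learning the completion

### A Network generation

Let $K\ge2$ be an integer, used as a guess for an upper bound on $H$. Define

$$\begin{aligned}R&=\{q_0\}\cup\{r:\ r\ne\delta_0(e)\text{ and }\pi_e(r)\ge2^{-K}\text{ for some rule }e\},\\ Q_p&=\{\delta_0(r,v):\ r\in R,\ v\text{ a suffix of }p\}.\end{aligned} \tag{7}$$

Suffixes include the empty word and the whole word.

Each anchor $p$ has one tracker for every $q\in Q_p$, with a weight $w_{p,q}$ that is initially 1. Let $\bar w_{p,q}$ be these weights normalized to sum to 1 over $q$, and put

$$\lambda_p(s)=\sum_{q\in Q_p}\bar w_{p,q}\,\lambda_{p,q}(s).$$

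To *train $p$ on $s$* is to multiply each $w_{p,q}$ by $1-\lambda_{p,q}(s)/2$, and then apply Algorithm 1 to each tracker of $p$.

The trackers define a stochastic block on the triples $(p,q,r)$ with $p\in P$, $q\in Q_p$ and $r\in Q$. Let $\mu_p$ be the distribution that gives mass $\bar w_{p,q}$ to $(p,q,q)$.

- The initial distribution is $\mu_\epsilon$.
- If $(r,a)$ is not an open suspect of the tracker $(p,q)$, the letter $a$ sends $(p,q,r)$ to $(p,q,\delta_0(r,a))$.
- If $e=(r,a)$ is an open suspect of that tracker, the letter $a$ sends $(p,q,r)$ to the distribution $|C_e|^{-1}\sum_{p'\in C_e}\mu_{p'}$.
- A triple is accepting when $r\in F$.

The *current network* is this block together with the guard.

### B The learning algorithm

The algorithm has a tolerance $\tau\in(0,1/2]$. It requires only that each counterexample $x$ satisfy $|h(x)-f(x)|\ge\tau$. By Theorem 1, equivalence queries provide this with $\tau=1/2$.

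Let $M$ be the least positive integer such that

$$\frac{\tau M}{2(\ell+1)}>K+K(K+1)\ell\big(1+\ln(1+KM\ell)\big)+\ln\big((1+K2^K)(1+K\ell)\big). \tag{8}$$

Then $M=O\big(\tau^{-1}K^2\ell^2\log(K\ell/\tau)\big)$.

**Algorithm 2** *Learning with parameters $K,\ell,\tau$. Answers to membership queries are stored and reused.*

1. Set $P\leftarrow\{\epsilon\}$.

2. Perform at most $K+1$ *phases* of the following form.

   2.1 Create fresh trackers and weights for all anchors.

   2.2 Submit the current network. On success, halt. Otherwise let $x$ be the counterexample.

   2.3 Query $f(ps)$ for every $p\in P$ and every suffix $s$ of $x$. Choose a pair $(p,s)$ that maximizes $\lambda_p(s)$, and train $p$ on $s$.

   2.4 If $p$ has been trained fewer than $M$ times in this phase, return to 2.2. Otherwise add to $P$ all words $pu$, where $u$ is a nonempty prefix of one of its $M$ training words, and end the phase.

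3. If $K+1$ phases have ended, report failure.

The choice of $M$ ensures that, when $K\ge H$, an anchor can be trained $M$ times only if one of its training words runs into an uncovered exception. Step 2.4 then covers that exception without having to identify it.

### C Cost of learning

**Theorem 3** *There is a deterministic polynomial-time learner that solves every problem of Definition 3 with*

$$O\big(H^6\ell^5\log^2(H\ell)\big)\ \text{ equivalence queries and }\ O\big(H^9\ell^9\log^3(H\ell)\big)\ \text{ membership queries.}$$

*The constants are absolute, the queried words have length $O(H\ell)$, and every hypothesis is a guarded network for $\mathcal A$.*

*If no length bound is given and success requires agreement with $f$ on all words, the same bounds hold with $\ell$ equal to the larger of 2 and the length of the longest counterexample.*

**Proof** See Appendix. ■

**Remark 1** For a given $\ell$, the networks need only logarithmic precision. Truncate the state activations of a stochastic block to multiples of $1/(6|S|(\ell+1))$ at each step. Stochastic transitions do not increase the $L_1$ error, so the score changes by at most $1/6$. Running Algorithm 2 with $\tau=1/3$ gives the same bounds.

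With random examples, the result can be returned in symbolic form.

**Theorem 4** *Replace equivalence queries by labeled examples drawn independently from an arbitrary distribution on words of length at most $\ell$. For $\alpha,\beta\in(0,1)$, a randomized learner outputs a DFA whose error is at most $\alpha$ with probability at least $1-\beta$. It uses $\mathrm{poly}(H,\ell,1/\alpha,1/\beta)$ examples and membership queries. Its time is polynomial in the input size, $\ell$, $1/\alpha$ and $1/\beta$.*

**Proof** See Appendix. ■

This DFA has polynomial size, but need not be a completion of $\mathcal A$.

## VII Limits of the approach

### A Automata as hypotheses

The networks in Theorem 3 cannot be replaced by automata of polynomial size, even if only one rule is uncertain.

**Theorem 5** *For every integer $d\ge2$ there is an NFA with three letters, $O(d^24^d)$ states and one nondeterministic rule, for which uniform weights give $d\le H\le d+1$ and the following holds with $\ell=2d^2+1$. Every deterministic learner whose hypotheses are DFAs or NFAs with fewer than $2^{d^2}$ states needs more than $2^d/d^2$ queries in the worst case, regardless of its running time.*

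**Proof** See Appendix. ■

On these problems, Theorem 3 uses $\mathrm{poly}(d)$ queries.

### B Word length and membership queries

A learner with unlimited time needs neither membership queries nor any dependence on $\ell$. It can vote over the completions consistent with the data, giving $\delta$ the weight $\prod_e\pi_e(\delta(e))$. Each counterexample removes at least half of the remaining weight, so there are at most $H$ counterexamples. Lower bounds on these two resources must therefore be computational.

**Hypothesis 1** *There is a polynomial $b$ and, for each $\kappa$, a distribution on keys $z\in\{0,1\}^\kappa$ and Boolean functions $G_1(z),G_2(z),\dots$ with two properties. Each $G_i$ has a branching program with at most $b(\kappa)$ nodes. For every fixed positive integer $a$, polynomial-size circuits distinguish $(G_1(z),\dots,G_{\kappa^a}(z))$ from uniform bits only with advantage $o(1)$.*

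This holds if there are pseudorandom functions in $\mathrm{NC}^1$ secure against polynomial-size circuits. Naor and Reingold [16] construct such functions from the decisional Diffie–Hellman assumption.

**Theorem 6** *Assume Hypothesis 1, and fix $c>0$ and $0<\gamma\le1$. Consider polynomial-time learners, possibly randomized, whose hypotheses can be evaluated in polynomial time. No such learner solves every problem of Definition 3 with probability at least $2/3$ using either*

1. *$O\big((H\log mn)^c\,\ell^{1-\gamma}\big)$ queries in total, or*
2. *$O\big((H\ell\log mn)^c\big)$ equivalence queries and no membership queries.*

**Proof** See Appendix. ■

## VIII Two examples of the method

### A Wrong rules at unknown places

Suppose we are given a DFA that differs from the target in $k$ transitions. Neither their positions nor their number is known. Put $\Phi(e)=Q$ and $\eta=1/(mn+1)$. For each rule, assign weight $1-\eta$ to the given successor, and spread a further weight $\eta$ uniformly over $Q$. Since $mn\log_2\frac1{1-\eta}<2$, we have

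$$H\le 2+k\log_2\big(n(mn+1)\big).$$

Theorem 3 therefore learns the target in polynomial time with $\mathrm{poly}(k,\ell,\log mn)$ queries. If $k$ and $\ell$ are polylogarithmic in the size of the automaton, so is the number of queries.

### B Time-warping automata

In the time-warping automata of [10], each input frame either triggers a transition or leaves the state unchanged. A simple way to resolve this choice is to give every rule a required duration $\theta(q,a)\in\{1,\dots,D\}$. An utterance is a sequence of segments $(a,d)$, each consisting of $d\le D$ frames of the letter $a$. In state $q$, such a segment leads to $\delta(q,a)$ if $d\ge\theta(q,a)$, and otherwise leaves the state at $q$.

Suppose that a reference pair $(\delta,\theta)$ is known. The target differs from it at $k$ unknown rules, in the successor, the duration, or both.

Write each segment as two letters, $a$ followed by $d$. Add intermediate states $(q,q',\vartheta)$, and allow the rule $(q,a)$ to choose any of the $nD$ such states with first component $q$. From $(q,q',\vartheta)$, the letter $d$ leads to $q'$ if $d\ge\vartheta$, and to $q$ otherwise. All remaining rules lead to a rejecting sink, and $F$ is unchanged. Weighting the choices as in subsection A gives

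$$H\le2+k\log_2\big(nD(mn+1)\big).$$

A word that does not encode an utterance is rejected by every computation. It therefore needs no query and is never a counterexample to a guarded network. If counterexamples have at most $s$ segments, the target is learned with $\mathrm{poly}(k,s,\log(mnD))$ queries, in time $\mathrm{poly}(m,n,D,s)$. The number of frames per segment enters the query bound only through its logarithm.

## IX Conclusions

With membership and equivalence queries, the cost of completing an injected automaton is polynomial in the missing information and the word length. The known part may be arbitrarily large. It affects the computation time and the size of the network, but not the query bound, and its rules are respected throughout learning.

Three questions remain. The exponents in Theorem 3 are far from the lower bounds. We have assumed that the teacher makes no errors. Finally, we do not know whether a comparable bound is possible by changing only the weights in (1), without enlarging the network.

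## Appendix

### Proof of Theorem 1

Since $\xi_i\in[0,1]$, the value $\zeta_{i,a}(t)$ equals $\xi_i(t-1)$ for the current letter and 0 for the other letters. In a stochastic block, the sums in (3) then form a probability vector, on which $\sigma$ acts as the identity. This proves point 1.

In the guard block, induction shows that $\xi(t)$ is the indicator of the states reachable on the first $t$ letters. Hence $g^+$ indicates the existence of an accepting computation, and $g^-$ that of a rejecting one. At least one of them is 1. If exactly one is 1, then (4) returns the common outcome of all computations, which is $f(x)$. If both are 1, either output is the outcome of a computation, and (4) compares $h(x)$ with $1/2$. Points 2 and 3 follow. ■

### Proof of Theorem 2

We first establish the following claim.

$(*)$ *If a scan passes the first exception $e$ of its default run without stopping there, then $e\notin T$.*

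Suppose that $e\in T$, and let $u$ be the prefix ending at this occurrence. Since the scan continued, $e$ was closed and step 1.2 found no difference. No exception precedes this occurrence and $q=\delta^*(q_0,p)$, so $\delta^*(q_0,pu)=\delta^*(e)$. Since $e$ is covered, some $p'\in P$ reaches the same state. Thus

$$f(p'v')=f(puv')=f(p\,u_e\,v')\qquad\text{for all }v'\in V_e.$$

This puts $p'$ in $C_e$, contradicting the fact that $e$ is closed. The claim follows.

Next we show that every conflict adds a new exception to $T$.

Consider a conflict in step 1.2 at $e=(r,a)$. Write $u=ya$ and $u_e=y'a$, so that $\delta_0(q,y)=\delta_0(q,y')=r$. If the default runs of $y$ and $y'$ contained no exception, the target would be in state $r$ after both $py$ and $py'$. Then $pu$ and $pu_e$ would reach the same state, and step 1.2 could find no difference. So one of these two runs contains an exception.

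The current scan passed every position of $y$, and the scan that created $u_e$ passed every position of $y'$. Both scans used the present set $T$, because witnesses are erased whenever $T$ changes. By $(*)$, the first exception in the run concerned is not in $T$. Step 3 adds it.

For a conflict in step 2, the default run of $s$ has the wrong outcome and so contains an exception. The scan passed all its positions, and $(*)$ applies again.

There are therefore at most $k$ conflicts. After $j$ of them, $|T|\le2j\ell$.

It remains to bound the losses. An update with a conflict has loss at most 1. An update that completes its scan without a conflict has loss 0. Every other update ends in step 1.3 at the first open suspect $e$, with $s=uv$. In that case $v$ has been added to $V_e$, and step 1.2 has verified that $f(p\,u_e\,v)=f(ps)$. The candidate set therefore changes from $C$ to

$$C'=\{p'\in C: f(p'v)=f(ps)\}.$$

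The loss is

$$\frac{|C|-|C'|}{|C|}\le\sum_{i=|C'|+1}^{|C|}\frac1i .$$

Between conflicts, candidate sets only shrink. The losses charged to one suspect in such an interval thus sum to at most $1+\ln|P|$. The total is at most $k+\sum_{j=0}^k2j\ell(1+\ln|P|)$, which is (6). ■

### Lemmas for Theorem 3

**Lemma 1** *If $K\ge H$, then $\delta^*(q_0,p)\in Q_p$ and $|Q_p|\le(1+K2^K)(1+|p|)$ for every word $p$.*

**Proof** By (2), every exception $e$ has $\pi_e(\delta^*(e))\ge2^{-K}$, so $\delta^*(e)\in R$. If the target uses no exception on $p$, take $r=q_0$ and $v=p$ in (7). Otherwise take the state reached by the last exception and the suffix that follows it. This proves the first assertion.

The total weight of all non-default choices is

$$\sum_e\big(1-\pi_e(\delta_0(e))\big)\le\sum_e\big(1-\pi_e(\delta^*(e))\big)\le\sum_e\ln\frac1{\pi_e(\delta^*(e))}\le K .$$

At most $K2^K$ of them have weight $2^{-K}$ or more. Hence $|R|\le1+K2^K$, which gives the second assertion. ■

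**Lemma 2** *If $|x|\le\ell$ and the current score satisfies $|h(x)-f(x)|\ge\tau$, then $\lambda_p(s)\ge\tau/(\ell+1)$ for some anchor $p$ and some suffix $s$ of $x$.*

**Proof** Let $h_p(s)$ be the acceptance probability of $s$ when the stochastic block starts from $\mu_p$. Let $\lambda$ be the maximum of $\lambda_p(s)$ over all anchors and all suffixes of $x$. We prove by induction on $|s|$ that, for all such $p$ and $s$,

$$|h_p(s)-f(ps)|\le(|s|+1)\lambda. \tag{9}$$

Consider the acceptance probability of $s$ from $(p,q,q)$. If the default run contains no open suspect, this probability equals the forecast of the tracker. This includes the case $s=\epsilon$. Otherwise it equals $|C_e|^{-1}\sum_{p'\in C_e}h_{p'}(v)$, with $e$ and $v$ as in Definition 4. Since $|v|<|s|$, by induction it differs from the forecast by at most $|s|\lambda$.

In both cases it differs from $f(ps)$ by at most $\lambda_{p,q}(s)+|s|\lambda$. Averaging with the weights $\bar w_{p,q}$ gives (9). Now take $p=\epsilon$ and $s=x$. ■

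**Lemma 3** *If $K\ge H$, every phase that ends in step 2.4 covers an exception that was not covered before.*

**Proof** At most $K$ enlargements precede any phase. During the phase, therefore,

$$|P|\le1+KM\ell,\qquad |p|\le K\ell\quad\text{for all }p\in P. \tag{10}$$

Let $p$ be the anchor trained $M$ times, and put $q^*=\delta^*(q_0,p)$. By Lemma 1, $(p,q^*)$ is one of its trackers. Let $\Lambda$ be the total loss of this tracker on the $M$ training words.

Training on $s$ multiplies $\sum_qw_{p,q}$ by $1-\lambda_p(s)/2$. By Lemma 2 and the choice in step 2.3, the final sum is at most $|Q_p|\exp\big(-\tau M/(2(\ell+1))\big)$. Since $1-y/2\ge \exp(-y)$ on $[0,1]$, the final value of $w_{p,q^*}$ is at least $\exp(-\Lambda)$. Hence

$$\Lambda\ge\frac{\tau M}{2(\ell+1)}-\ln|Q_p| .$$

By (8), (10), Lemma 1 and $k\le K$, this exceeds (6).

The covering assumption of Theorem 2 must therefore fail. Some training word has a default run from $q^*$ whose first exception $e$ is not covered. Let $u$ be the prefix ending at that occurrence. Then $\delta^*(q_0,pu)=\delta^*(e)$, and step 2.4 adds $pu$ to $P$. ■

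### Proof of Theorem 3

We first count the queries in one run of Algorithm 2, whether or not $K\ge H$. The bounds (10) hold in either case.

A phase contains at most $|P|M$ equivalence queries. Step 2.3 makes at most $|P|(\ell+1)$ membership queries for each counterexample. These include all values $f(p'v)$ needed for forecasts and candidate sets, because every test word is a suffix of a counterexample from the same phase.

Every other value needed by a tracker of $p$ has the form $f(puv)$. Here $u$ is a prefix and $v$ is a suffix of training words of $p$ from this phase. There are at most $M^2(\ell+1)^2$ such words for each anchor, however many trackers it has.

Summing over the $K+1$ phases gives

$$O(K^2\ell M^2)\ \text{ equivalence queries and }\ O(K^3\ell^3M^3)\ \text{ membership queries.} \tag{11}$$

All queried words have length at most $(K+2)\ell$.

If $K\ge H$, Lemma 3 shows that at most $k\le K$ phases end in step 2.4. The run therefore succeeds.

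Take $\tau=1/2$ and try $K=2,4,8,\dots$. The last value used is at most $2H$. Substituting $M=O(K^2\ell^2\log(K\ell))$ in (11) gives bounds that grow geometrically with these values of $K$. Their sums are as stated.

If $\ell$ is not given, begin with $\ell=2$. Whenever a longer counterexample arrives, double $\ell$ until it fits, and restart with the current $K$. Each restart at least doubles one parameter and decreases neither, so the same summation applies.

Finally, there are at most $n|P|$ trackers, each updated at most $M$ times in a phase. The stochastic block has at most $n^2|P|$ elements. Each $w_{p,q}$ is a product of at most $M$ fractions with denominators at most $2|P|$. Since $H$ is at most linear in the description length of $\pi$, all operations can be carried out exactly in polynomial time. ■

### Proof of Theorem 4

Run Algorithm 2 with $\tau=\alpha\beta/4$, doubling $K$ as above. Following [2], replace the $i$-th equivalence query by $\lceil\tau^{-1}\ln(2^{i+1}/\beta)\rceil$ fresh examples. Return any example with $|h(x)-f(x)|\ge\tau$, and halt if there is none. Lemmas 1–3 and (11) apply unchanged, so the procedure halts within the stated bounds.

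The probability of halting with a score for which $\Pr_x[\,|h(x)-f(x)|\ge\tau\,]>\tau$ is at most $\sum_{i\ge1}\beta2^{-i-1}=\beta/2$. Outside this event, $\mathbb E_x|h(x)-f(x)|\le2\tau$.

Draw an initial element from $\xi(0)$. Independently, for each time $t\le\ell$, element $j\in S$ and letter $a$, draw a successor from $W_{j,a}$. These choices define a DFA on $\{0,\dots,\ell\}\times S$, with a rejecting sink for longer words. A run never uses the same draw twice, so the DFA accepts each word $x$ of length at most $\ell$ with probability $h(x)$. Its expected error is at most $2\tau=\alpha\beta/2$. By Markov's inequality, the error exceeds $\alpha$ with probability at most $\beta/2$. ■

### Proof of Theorem 5

Choose a prime $\rho$ with $2^d\le\rho<2^{d+1}$. For each residue $z$ modulo $\rho$, let $\mathcal D_z$ accept exactly the words $xy$, with $x,y\in\{0,1\}^{d^2}$, that satisfy

$$\sum_{j=1}^{d^2}(x_j-y_j)z^{j-1}\equiv0\pmod\rho. \tag{12}$$

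It stores a position and a partial sum, and so has $O(d^2\rho)$ states. The NFA reads an initial letter $\#$ and chooses one of the $\rho$ automata $\mathcal D_z$. Malformed words are rejected. This NFA has $O(d^24^d)$ states, and $H=\log_2\rho$.

The teacher answers according to the language $E=\{\#xx: x\in\{0,1\}^{d^2}\}$. Every permitted hypothesis disagrees with $E$ on some word $\#xy$ of length $\ell$. To see this, suppose it accepts every word of $E$, and fix an accepting computation for each. Two of these computations, for some $x\ne y$, are in the same state after $\#x$ and $\#y$. The hypothesis then accepts $\#xy$. So the teacher always has a counterexample relative to $E$.

Each answer specifies the label of one word. All targets agree with $E$ on malformed words and on words $\#xx$. For $x\ne y$, the polynomial in (12) is nonzero and has fewer than $d^2$ roots. Each answer therefore excludes fewer than $d^2$ targets. After at most $2^d/d^2$ queries, some target is consistent with all the answers, and success has not been declared. ■

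### Proof of Theorem 6

*Construction.* Let $L$ and $N$ be powers of $\kappa$, to be chosen below. For $i\le N$, take a branching program for $G_i$, padded to have exactly $b=b(\kappa)$ inner nodes. Number these nodes topologically, with start node 1.

The letters are $\#$ and the triples $[i,\nu,j]$ with $1\le i\le N$, $1\le\nu\le b$ and $0\le j\le L$. The *legal* words are

$$x_i=\#[i,1,0]\,\#[i,1,1]\cdots\#[i,1,L]\,\#[i,2,0]\cdots\#[i,b,L].$$

They have length $\ell=2b(L+1)$.

On the first $\#$, the NFA chooses one of $L$ components, indexed by $J\in\{1,\dots,L\}$. Component $J$ expects a letter $[i,1,0]$, from which it obtains $i$. It then uses *checking states*, which store $i$, the position in $x_i$, and a current node of the program, initially node 1. A checking state allows only the next letter of $x_i$. The program is advanced as follows.

- On reading $[i,\nu,J-1]$ when $\nu$ is the current node, the component enters $\mathrm{ask}(J,y)$, where $y$ is the index of the key bit tested at $\nu$. This state stores nothing else.
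- From $\mathrm{ask}(J,y)$, the letter $\#$ leads nondeterministically to $\mathrm{got}(J,0)$ or $\mathrm{got}(J,1)$.
- From $\mathrm{got}(J,o)$, any letter of the form $[i,\nu,J]$ leads to the checking state for the position following that letter in $x_i$. Its current node is the $o$-successor of $\nu$ in the program for $G_i$.

All other rules lead to a rejecting sink. The accepting states are the checking states at the end of a legal word whose current node is the sink 1 of the program.

The target $(J,z)$ chooses component $J$ and sends $\mathrm{ask}(J,y)$ to $\mathrm{got}(J,z_y)$. In all other components it chooses the bit 0. Thus $f(x_i)=G_i(z)$.

Let $\pi$ be uniform on the first choice, and let it give weight $1/(L\kappa+1)$ to the bit 1 at every ask state. Then

$$H\le\log_2L+\kappa\log_2(L\kappa+1)+2 .$$

Both $m$ and $n$ are polynomial in $\kappa$, so $H\log mn\le\kappa^2$ for large $\kappa$.

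*Illegal words.* For each illegal word there is at most one value of $J$ for which a target $(J,z)$ can accept it. Indeed, proper prefixes of legal words are rejected. Any other illegal word has a first letter at which it departs from all legal words. This letter leads to the rejecting sink unless the current state is $\mathrm{got}(J,\cdot)$. In that case the preceding two letters are $[i,\nu,J-1]\,\#$, which determines $J$.

*Distinguisher.* Suppose that a learner succeeds within $t$ queries with probability at least $2/3$. Given bits $g_1,\dots,g_N$, simulate it for at most $t$ queries, enforcing its time bound. Answer a membership query by $g_i$ if the word is $x_i$, and by 0 if it is illegal. Answer an equivalence query with the first $x_i$ on which the hypothesis differs from $g_i$. If there is no such word, stop and output 1. If this never happens, output 0. This is a randomized circuit of size polynomial in $\kappa$.

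Suppose first that $g_i=G_i(z)$. Choose $J$ uniformly and independently of the simulation. Except with probability at most $t/L$, the target $(J,z)$ rejects every illegal word queried. In that case the simulated answers are those of a valid teacher who returns the first misclassified legal word whenever one exists. A successful hypothesis is correct on all legal words. The output is therefore 1 with probability at least $2/3-t/L$. If the learner makes no membership queries, this probability is at least $2/3$.

Suppose next that the $g_i$ are uniform. Fix the random choices of the learner. Each answer has at most $N+2$ possible values. When the output is 1, the sequence of answers determines the last hypothesis, and hence all the $g_i$. The output is therefore 1 with probability at most $(N+3)^t2^{-N}$.

*Parameters.* For point 1, take $L=\kappa^a$ and $N=L^2$. Then $t=O(\kappa^{2c}\,b\,L^{1-\gamma})$, which is $o(L)$ for a sufficiently large constant $a$. For point 2, take $L=1$ and $N=\kappa^a$. Then $t=O((\kappa^2b)^c)$, which is $o(N/\log N)$ for sufficiently large $a$. In both cases the distinguishing advantage is at least $2/3-o(1)$, contradicting Hypothesis 1. ■
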